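# Subquadratic and Almost-Linear Approximation Algorithms for the Mismatch String Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,m)$-mismatch kernel $K$ scores two sequences by the approximate matches between their $k$-mers. Known exact algorithms are either exponential in $m$ or essentially quadratic in the sequence length $n$. Farhan et al. (NIPS 2017) proposed an unbiased estimator and stated that it has additive error $\epsilon I_{\max}$ in time $O(k^2n\log n)$, where $I_{\max}$ is the contribution of one exact match. We show that this error bound is false. We then give, to our knowledge, the first algorithm that provably works on the scale of one match in truly subquadratic time with polynomial dependence on $k$. It is unbiased and has standard deviation at most $\epsilon(K+I_{\max})$. For all $k$ and $m$ and every fixed $\eta>0$, it takes time $n^{3/2+\eta}k^{O(1/\eta)}/\epsilon^2$. Under the combinatorial clique hypothesis, no combinatorial algorithm improves the exponent $3/2$. When $m=\omega(\log n)$ and $m/k$ is bounded away from $1-1/|\Sigma|$ from below, the time drops to $n^{1+o(1)}k^{O(1)}/\epsilon^2$.

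## 1 Introduction

String kernels let a support vector machine classify proteins, music and text without aligning the sequences. In the mismatch kernel [20], each $k$-mer of a sequence votes for all strings within Hamming distance $m$ of it. The kernel value $K$ of two sequences is the inner product of their vote counts. Larger $k$ and $m$ have been reported to classify better [16, 19], so one wants algorithms that are polynomial in these parameters and close to linear in the length $n$.

Evaluating $K$ involves two quantities. The first is the number $I_i$ of votes shared by two $k$-mers at distance $i$. The second is the number $M_i$ of pairs of $k$-mers, one from each sequence, at distance $i$. Farhan, Tariq, Zaman, Shabbir and Khan [16] gave a formula for $I_i$ and a sampling algorithm for $M_i$. Their main guarantee (Theorems 3.10, 3.11 and 3.13) is an unbiased estimate of $K$, computed in time $O(k^2n\log n)$, with error below $\epsilon I_{\max}$ except with probability $\delta$. The error bound does not hold. We exhibit binary sequences with $K\ge I_{\max}$ on which their algorithm almost always returns $0$ unless it takes $n^{4-o(1)}$ samples (Proposition 4.1). Sampling pairs of $k$-mers uniformly is correct, but in linear time its error is $\epsilon(K+nI_{\max})$.

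In this paper we remove that factor of $n$. Our estimate $K'$ satisfies
$$E(K')=K,\qquad \operatorname{Var}(K')\le\epsilon^2K(K+I_{\max}).$$
Its expected running time is $O(T/\epsilon^2)$, where $T$ is the smaller of
$$T_1=n^{3/2}\,2^{O(\sqrt{\log n\log k})}\qquad\text{and}\qquad T_2=n\,k^{O(1)}\exp\!\Big(O\Big(\log^{6/7}n\,\log\log n+\frac{\log^2n}{c^5m}\Big)\Big).$$
The bound $T_1$ holds for all parameters, and it is at most $n^{3/2+\eta}k^{O(1/\eta)}$ for every $\eta\in(0,1)$. The bound $T_2$ holds whenever, for some $c\in(0,1)$,
$$m\le(1-c)(1-1/|\Sigma|)\,k. \tag{1}$$
For fixed $c$ and $m=\omega(\log n)$ it is $n^{1+o(1)}k^{O(1)}$. In this range the known exact methods are essentially quadratic.

Our theorem does not imply the statement in [16]. It gives the additive guarantee intended there when $K=O(I_{\max})$, and relative error when $K$ is larger. Some loss appears unavoidable: we prove that a combinatorial algorithm with even our guarantee and time $n^{3/2-\Omega(1)}k^{O(1)}$ would give a polynomially faster combinatorial algorithm for finding cliques (Theorem 4.2).

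## 2 Related Work

The trie algorithm of Leslie et al. [20] takes time $O(nk^{m+1}|\Sigma|^m)$. Kuksa et al. [19] replaced the dependence on the alphabet by a factor $2^k$. Alzamel et al. [4] count substring pairs at distance $i\ge1$ in time $O\big(n\binom{\log n+i+1}{i+1}4^ii\big)$, which yields $K$ exactly in almost-linear time when $m=o(\log n)$. The sampling scheme of [16] was reused in [3]. Related counting and sampling methods for gapped $k$-mer kernels appear in [22, 9]. Linear sketches of feature vectors, such as [2], have error proportional to $\sqrt{K(X,X)K(Y,Y)}$, which is at least $(n-k+1)I_{\max}$ for sequences of length $n$.

The closest techniques come from kernel density estimation [12, 11]. Charikar et al. [11] subsample the data once for each distance scale and recover the surviving neighbors by hashing, and we follow this outline. For the Gaussian kernel between two sets of $n$ points, their data structure reaches our error scale in time $n^{1.346+o(1)}$. The sublinear algorithms of [7, 21] sum the kernel matrix of a single point set, where the diagonal makes the permitted error $n$ times larger. None of these works treats the mismatch kernel.

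We borrow several tools. The estimator combines priority sampling [15] with an order-statistic counter [8]. Section 3.3 uses coordinated sampling as in [10], sampling from a union as in [18], and a branching-process argument as in [13]. Section 3.4 uses coordinate sampling [17], together with the Gaussian filters and recentering of Andoni et al. [6, 5]. The main new ingredients are a way to sample Hamming balls consistently for arbitrary parameters, and a potential function that charges the cost of filtering to a kernel sum.

## 3 Algorithm for Kernel Computation

We first fix notation and bound the intersection sizes. We then give the algorithm and its guarantees, and finish with its two subroutines.

**The $k,m$-mismatch kernel:** Let $X,Y$ have length at most $n$ over an alphabet $\Sigma$ of size $s$. We assume $2\le s\le n^{O(1)}$ and $1\le m<k\le n$, and that $n$ exceeds a suitable constant. We work on a real RAM with the elementary functions, rounding, and uniform and Gaussian random numbers. Let $S_X,S_Y$ be the multisets of $k$-mers of $X,Y$. Throughout, different occurrences count as different elements. Let $d$ denote Hamming distance and let $N(a)=\{z\in\Sigma^k:d(a,z)\le m\}$. Then
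$$K=\sum_{a\in S_X}\sum_{b\in S_Y}|N(a)\cap N(b)|.$$

**Fact 3.1** ([19, 16]). *The size $I_i=|N(a)\cap N(b)|$ depends on $a,b$ only through $i=d(a,b)$. It is positive exactly when $i\le\min\{2m,k\}$, and all these values can be computed in time $k^{O(1)}$.*

Clearly $I_{\max}=I_0$. Put
$$\kappa_i=I_i/I_0,\qquad S(A,B)=\sum_{a\in A,\,b\in B}\kappa_{d(a,b)},\qquad S=S(S_X,S_Y)=\sum_i\kappa_iM_i=K/I_0 .$$

### 3.1 Bounds on Intersection Size

Under (1), $\kappa_d$ decays almost geometrically while $d$ is small compared with $m$. Let
$$p=\frac mk,\qquad h=\min\{m,k-m\},\qquad \theta=2\sqrt{\frac{p(1-p)}{s-1}}+\frac{p(s-2)}{s-1}.$$

**Lemma 3.2.** *Assume (1). Then $1/k\le\theta\le1-c^2/2$, and $\kappa_d\le(k+1)\theta^d$ for all $d$. If $d+1\le h/2$, then also*
$$\kappa_d\ge(k+1)^{-3}e^{-2(d+1)^2/h}\,\theta^d .$$

*Proof.* By (1), $(1-p)-p/(s-1)\ge c$. This gives $\theta\ge p\ge1/k$. It also gives $1-\theta=\big(\sqrt{1-p}-\sqrt{p/(s-1)}\big)^2\ge c^2/2$, because the two square roots sum to at most $\sqrt2$.

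Let $w_j=(p/(s-1))^j(1-p)^{k-j}$, which decreases with $j$. For $d(a,b)=d$, multiplying over coordinates gives
$$\sum_{z\in\Sigma^k}\sqrt{w_{d(a,z)}w_{d(b,z)}}=\theta^d. \tag{2}$$
Each $z\in N(a)\cap N(b)$ contributes at least $w_m$, so $I_dw_m\le\theta^d$. In particular $I_0w_m\le1$. Also $I_0w_m\ge\Pr[\mathrm{Bin}(k,p)=m]\ge1/(k+1)$, since $m$ is the mode. The upper bound follows.

For the lower bound, first let $d\le h/2$ be even. Draw $z$ with probability proportional to its term in (2), so that its coordinates are independent. Then $I_dw_m\ge\theta^d\Pr[d(a,z)=d(b,z)=m]$. The difference $d(a,z)-d(b,z)$ is a sum of $d$ independent, identically distributed, symmetric variables in $\{-1,0,1\}$. Each half of this sum takes at most $d+1$ values, so by Cauchy–Schwarz the sum vanishes with probability at least $1/(d+1)$.

In that event, $z$ has the same number $e\le d$ of mismatches with $a$ and with $b$ on the coordinates where they differ. Writing $(x)_j$ for a falling factorial, the other coordinates supply exactly $m-e$ mismatches with probability
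$$\Pr[\mathrm{Bin}(k,p)=m]\cdot\frac{(m)_e}{m^e}\cdot\frac{(k-m)_{d-e}}{(k-m)^{d-e}}\cdot\frac{k^d}{(k)_d}\ \ge\ \frac{(1-d/h)^d}{k+1}.$$
Hence $\kappa_d\ge I_dw_m\ge(k+1)^{-2}e^{-2d^2/h}\theta^d$.

For odd $d$, use $\theta\ge1/k$ and $I_d\ge I_{d+1}$. To see the last inequality, put $P=1+(s-1)xy$ and $Q=x+y+(s-2)xy$. Then $I_d$ is the coefficient of $x^my^m$ in $P^{k-d}Q^d/((1-x)(1-y))$. Since $P-Q=(1-x)(1-y)$, the difference $I_d-I_{d+1}$ is a coefficient of $P^{k-d-1}Q^d$, and so is nonnegative. ∎

### 3.2 Estimating $M_i$

We estimate $M_i$ by solving the following problem on random subsets of $S_X$ and $S_Y$.

**Problem 3.3.** *Given multisets $A,B$ of at most $n$ $k$-mers each and $i\le\min\{2m,k\}$, list the pairs in $A\times B$ at distance $i$. No other pair may be listed, and each such pair may be missed with probability at most $n^{-4}$.*

Brute force takes time $O(k|A||B|)$. Sections 3.3 and 3.4 prove two other bounds.

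**Lemma 3.4.** *Problem 3.3 can be solved in expected time*
$$2^{O(\sqrt{\log n\log k})}\,\big(|A|+|B|+S(A,B)\big)/\kappa_i .$$

**Lemma 3.5.** *Let $\lambda>0$ and $r=\lambda i\le4\ln n$, and put $Z=\sum_{a\in A,b\in B}e^{r-\lambda d(a,b)}$. Problem 3.3 can be solved in expected time*
$$k\exp\big(O(\log^{6/7}n\log\log n)\big)\Big(|A|+|B|+\sqrt{|A||B|e^r(1+Z)}\Big).$$

The algorithm has an extra parameter $\varphi\in[1/n,1]$, which lowers the error scale to $\varphi I_{\max}$. The introduction describes the case $\varphi=1$.

**Algorithm 1.**

*Sample*$(G)$:

1. For $i=0,\dots,\min\{2m,k\}$:
   - (a) Set $q=\kappa_i/G$. Give all $a\in S_X$ and $b\in S_Y$ fresh independent labels $U_a,U_b$, uniform in $(0,1)$.
   - (b) For $j=0,1,\dots$, ending with the first $j$ such that $4q2^j\ge1$, solve Problem 3.3 on $A=\{a:U_a\le2^{-j}\}$ and $B=\{b:U_b\le4q2^j\}$.
   - (c) If $a$ has at most two distinct listed partners, let $D'_a$ be their number. Otherwise let $D'_a=2/V$, where $V$ is the third smallest of their labels.
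   - (d) Set $M_i'=\sum_a\mathbf 1[U_a\le qD_a']\max\{D_a',1/q\}$.
2. Set $W=\sum_i\kappa_iM_i'$.
3. With probability $1-n^{-2}$, return $W$. Otherwise compute by brute force the value $W^*$ that $W$ would have, with the same labels, if for each $i$ all pairs of $S_X\times S_Y$ at distance $i$ were listed. Return $W+n^2(W^*-W)$.

*Approximate-Kernel*$(\epsilon,\varphi)$:

4. Let $G$ be the least number of the form $2^j\varphi$ that is at least $n^2$.
5. Compute the median of $\Theta(\log n)$ averages, each of $200$ runs of *Sample*$(G)$. If it is below $G$ and $G>\varphi$, halve $G$ and repeat this step.
6. Return $K'$, equal to $I_0$ times the average of $\lceil9/\epsilon^2\rceil$ fresh runs of *Sample*$(G)$.

Here $G$ is a guess for $S$. The values of $j$ cover every way of dividing the sampling rate between the two sequences. Step 3 removes the small bias caused by missed pairs.

Let $T=T_1$, or $T=\min\{T_1,T_2\}$ if (1) holds. We use the following lemma, whose proof comes after the three theorems. That proof also specifies which listing method step 1(b) uses.

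**Lemma 3.6.** *For $\varphi\le G\le2n^2$, the output of* Sample$(G)$ *has mean $S$ and variance at most $3S(S+G)$. Its expected running time is $O\big(T\varphi^{-1/2}(1+S/G)\big)$.*

**Theorem 3.7.** *For $0<\epsilon<1$, Algorithm 1 runs in expected time $O(T\epsilon^{-2}\varphi^{-1/2})$.*

*Proof.* By Chebyshev's inequality, each average in step 5 is within $(S+G)/4$ of $S$ with probability at least $3/4$. So all $O(\log n)$ medians are this accurate with probability at least $1-n^{-4}$. Suppose they are. If $G$ is halved, then $S<5G/3$. If the search stops with $G>\varphi$, then $G\le5S/3$. Thus every guess used satisfies $S\le4G$, and the final guess satisfies
$$G\le2S+\varphi. \tag{3}$$
A guess with $S>4G$ is reached with probability at most $n^{-4}$, and $S/G\le n^3$ always. Lemma 3.6 now gives the bound, with logarithmic factors absorbed into $T$. ∎

**Theorem 3.8.** *$E(K')=K$.*

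*Proof.* Whatever the final guess, each run in step 6 has mean $S=K/I_0$. ∎

**Theorem 3.9.** *$\operatorname{Var}(K')\le\epsilon^2K(K+\varphi I_{\max})$. Consequently, for $0<\delta<1$, in expected time $O(T\epsilon^{-2}\varphi^{-1/2}\log(2/\delta))$ one can compute $K''$ with*
$$\Pr\big[|K''-K|>\epsilon(K+\varphi I_{\max})\big]\le\delta .$$

*Proof.* By (3) and $G\le2n^2$, the final guess has $E(G)\le2S+\varphi+2n^{-2}\le2S+2\varphi$. The conditional mean of $K'$ does not depend on $G$, so
$$\operatorname{Var}(K'/I_0)\le\frac{\epsilon^2}{9}\cdot3S\,(S+E(G))\le\epsilon^2S(S+\varphi).$$
For $K''$, take the median of $O(\log(2/\delta))$ independent runs with parameter $\epsilon/2$. ∎

*Proof of Lemma 3.6.* **Mean and variance.** First suppose all pairs at distance $i$ are listed, and let $D_a$ be the number of partners of $a$. If $D_a\le2$, then $D'_a=D_a$. Otherwise $V$ has the $\mathrm{Beta}(3,D_a-2)$ distribution, so $E(D_a')=D_a$ and $E(D_a'^2)=2D_a(D_a-1)$. In both cases $D'_a$ has mean $D_a$ and standard deviation at most $D_a$. Hence $\sum_aD_a'$ has mean $M_i$ and standard deviation at most $M_i$.

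Given the labels of $S_Y$, the terms in step 1(d) are independent, with means $D_a'$ and variances at most $D_a'/q$. So $M_i'$ has mean $M_i$ and variance at most $M_i^2+M_i/q$. Different values of $i$ use independent labels, and therefore
$$E(W^*)=S,\qquad\operatorname{Var}(W^*)\le S^2+GS .$$

Now consider the actual lists. The term of $a$ in step 1(d) can only grow when partners are added, so $0\le W\le W^*$. We claim that this term already has its full value once all pairs with $U_aU_b\le2q$ are listed. This is clear if $U_a\le2q$, because then all partners of $a$ are listed. If $U_a>2q$, the full value is nonzero only when $D_a\ge3$ and $U_aV\le2q$. In that case the three partners with the smallest labels are listed, which proves the claim.

Every pair with $U_aU_b\le2q$ lies in one of the products $A\times B$ of step 1(b): take the largest $j$ used for which $U_a\le2^{-j}$. There are at most $n^2$ pairs over all $i$. So, given the labels, $W\ne W^*$ with probability at most $n^{-2}$.

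Let $R$ be the returned value. Given everything before step 3, its mean is $W^*$. Moreover
$$E\big((R-W^*)^2\big)\le n^2E\big((W^*-W)^2\big)\le E(W^{*2}).$$
Thus $E(R)=S$ and $\operatorname{Var}(R)\le3S^2+2GS$.

**Time.** Since $\kappa_i\ge s^{-k}$, there are $O(k^2\log n)$ instances of Problem 3.3. They dominate the time, up to an additive $nk^{O(1)}\log^{O(1)}n$. In each instance, a given pair lies in $A\times B$ with probability at most $4q$. Brute force therefore costs $O(kn^2\kappa_i/\varphi)$ in expectation.

To obtain $T_1$, use brute force if $\kappa_i\le\sqrt{\varphi/n}$, at cost $O(kn^{3/2}\varphi^{-1/2})$. Otherwise use Lemma 3.4, for which
$$E\big(|A|+|B|+S(A,B)\big)/\kappa_i\le2n^{3/2}\varphi^{-1/2}+4S/G .$$

To obtain $T_2$, assume (1). We may also assume $m\ge14c^{-3}\ln n$, since otherwise $T_2\ge T_1$ for a suitable constant in $T_2$. Put $\lambda=\ln(1/\theta)\ge c^2/2$. Pairs with $d(a,b)>6c^{-2}\ln n$ have $\theta^{d(a,b)}\le n^{-3}$. As $h\ge cm$, the lower bound of Lemma 3.2 applies to all other pairs. Hence
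$$S_\theta:=\sum_{a\in S_X,\,b\in S_Y}\theta^{d(a,b)}\le\frac1n+CS,\qquad C=(k+1)^3\exp\Big(O\Big(\frac{\log^2n}{c^5m}\Big)\Big).$$
Use brute force if $\kappa_i\le n^{-2}$, at cost $O(kn)$. Otherwise Lemma 3.2 gives $e^r=\theta^{-i}\le(k+1)/\kappa_i\le n^4$, so Lemma 3.5 applies, and $qe^r\le(k+1)/G$. By Cauchy–Schwarz,
$$E\sqrt{|A||B|e^r(1+Z)}\le\sqrt{4qe^rn^2\,(1+4qe^rS_\theta)}=O\Big(kn\,\varphi^{-1/2}\sqrt{1+CS/G}\Big),$$
where we used $G\ge\varphi\ge1/n$. ∎

### 3.3 Listing Pairs for All Parameters

Suppose we could sample $\Sigma^k$ at rate $1/I_0$ and compare the $k$-mers that share a sampled neighbor. A pair at distance $i$ would then be compared $\kappa_i$ times on average. The difficulty is to find the sampled strings without enumerating the neighborhoods. We build them block by block, and end a block as soon as it has shrunk the data substantially.

*Proof of Lemma 3.4.* Put $H=\exp\sqrt{\ln n\ln k}$ and $L=\lfloor4\ln n/\ln H\rfloor+1$.

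**Plans.** A *plan* divides the coordinates into consecutive, possibly empty, intervals $J_1,\dots,J_L$. It also gives radii $x_t,y_t\le|J_t|$ with $\sum x_t\le m$ and $\sum y_t\le m$. Let $P_t$ and $Q_t$ be the sizes of Hamming spheres of radii $x_t$ and $y_t$ in $\Sigma^{J_t}$. Put
$$R_t=\max\{P_1\cdots P_t,\ Q_1\cdots Q_t\},\qquad R_0=1,\qquad\pi_t=R_{t-1}/R_t .$$
Note that $R_L\le I_0$. The *leader* at step $t$ is $A$ if $R_{t-1}=P_1\cdots P_{t-1}$, and is $B$ otherwise. Then $\pi_t\le1/P_t$ or $\pi_t\le1/Q_t$, respectively.

For a prefix $z=z_1\cdots z_t$ with $z_j\in\Sigma^{J_j}$, let $A_z$ consist of the $a\in A$ with $d(a|_{J_j},z_j)=x_j$ for all $j\le t$. Define $B_z$ in the same way with the radii $y_j$. Call the next block $w$ *admissible* for $z$ if $A_{zw}$ and $B_{zw}$ are nonempty and one of the following holds:

- $w$ has length one;
- passing from $z$ to $zw$ retains at least a $1/H$ fraction of the leader's set.

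**One trial.** Draw $3L$ numbers uniformly from $\{0,\dots,k\}$ as lengths and radii, and stop unless they form a plan. Grow a tree from the empty prefix. A node $z$ at depth $t-1$ receives an independent $\mathrm{Poisson}(\pi_t)$ number of children $zw$ for each admissible $w$. Keep each node $z$ at depth $L$ with probability $R_L/I_0$. For each kept node, compare all pairs in $A_z\times B_z$ and list those at distance $i$.

The children can be generated quickly. Suppose $|J_t|\ne1$ and, by symmetry, that $A$ leads. Make $\mathrm{Poisson}(H\pi_tP_t)$ proposals, which is at most $H$ on average. Each proposal picks a uniform $a\in A_z$ and a uniform $w$ at distance $x_t$ from $a|_{J_t}$. A given $w$ is thus picked with probability $|A_{zw}|/(|A_z|P_t)$. Compute $A_{zw}$ and $B_{zw}$ by scanning. If $w$ is admissible, accept it with probability $|A_z|/(H|A_{zw}|)\le1$. By Poisson thinning, each admissible $w$ is produced independently at rate $\pi_t$.

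Now suppose $|J_t|=1$. If $x_t=y_t=1$, then $\pi_t=1/(s-1)$, and it suffices to test $\mathrm{Poisson}(s\pi_t)$ uniform symbols. Otherwise every admissible symbol occurs at this coordinate in $A_z\cup B_z$. After sorting by that coordinate, we go through these symbols and write out each child in time proportional to its size.

A prefix of depth $t$ labels at most $1/R_t$ nodes on average. So each element of $A$ or $B$ belongs on average to at most one node at each depth. A string $z\in\Sigma^k$ labels at most $1/I_0$ kept nodes on average, and $(a,b)\in A_z\times B_z$ implies $z\in N(a)\cap N(b)$. So the expected number of comparisons is at most $S(A,B)$. A trial therefore takes expected time $H(k\log n)^{O(1)}(|A|+|B|+S(A,B))$.

**Success probability.** Fix a pair $(a,b)$ at distance $i$. Say that a plan *covers* $z\in\Sigma^k$ if $a\in A_z$, $b\in B_z$, and each block of $z$ is admissible for the prefix before it.

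Every $z\in N(a)\cap N(b)$ is covered by some plan, which we construct greedily. The radii of each interval are the distances from $z$ to $a$ and to $b$ on it. Take the longest next interval, possibly empty, that retains a $1/H$ fraction of the current leader's set. If coordinates remain, take one coordinate as the following interval, and repeat. After these two intervals, that leader's set is contained in the set that their union would give as a single interval. By maximality, it has shrunk by a factor greater than $H$. The product of the two set sizes starts at no more than $n^2$ and stays positive. So at most $L$ intervals are used, and we pad with empty ones.

Now fix a plan, and let $Y_0$ count the kept nodes that contain both $a$ and $b$. Then $E(Y_0)$ is $1/I_0$ times the number of covered strings. A node at depth $t-1$ containing the pair has on average at most $\pi_t\min\{P_t,Q_t\}\le1$ children containing it. So the expected number $\mu(\nu)$ of counted nodes below any node $\nu$ is at most $1$.

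The children of $\nu$ form a Poisson process and have independent subtrees. Hence the expected number of ordered pairs of counted nodes whose paths separate at $\nu$ is $\mu(\nu)^2\le\mu(\nu)$. At each depth, $\sum_\nu\mu(\nu)$ has mean $E(Y_0)$. It follows that $E(Y_0^2)\le(L+1)E(Y_0)$, and so $\Pr[Y_0>0]\ge E(Y_0)/(L+1)$.

Averaging over plans, a trial lists $(a,b)$ with probability at least $\kappa_i/\big((L+1)(k+1)^{3L}\big)$. We run $\lceil4(L+1)(k+1)^{3L}\ln n/\kappa_i\rceil$ trials. Since $2\le k\le n$, each of $H$, $k\log n$ and $(k+1)^{3L}$ is $2^{O(\sqrt{\log n\log k})}$. ∎

### 3.4 Listing Pairs for Large $m$

Encode each $k$-mer by its indicator vector in $\mathbb R^{k\times s}$, scaled so that $\|a-b\|^2=\lambda d(a,b)$. The *target pairs* are those with $\|a-b\|^2=r$. Put $\Lambda=\ln n$, and choose $\Delta\in[\Lambda^{2/7},\Lambda^{2/7}+1]$ so that $F=e^\Delta$ is an integer. For $u\in[0,1]$ define
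$$\Pi_u=|A||B|e^{ur},\qquad Z_u=\sum_{a\in A,\,b\in B}e^{u(r-\|a-b\|^2)},\qquad\Phi_u=\sqrt{\Pi_u(1+Z_u)} .$$
The potential $\Phi_u(A,B)$ is symmetric, and does not increase on passing to subsets. Lemma 3.5 allows a cost of $\Phi_1$, while $\Phi_0\ge|A||B|$ pays for brute force. The next procedure lowers $u$ to a given value $v$ while nearly preserving the total potential.

**Procedure** *Split*$(A,B,o,u,v)$. Return if $A$ or $B$ is empty. Otherwise divide $A$ into shells $A_\sigma=\{a:\lfloor\|a-o\|^2\rfloor+1=\sigma^2\}$ with $\sigma>0$, and divide $B$ likewise into shells $B_\tau$. Process separately each pair of nonempty shells with $(\sigma-\tau)^2\le r+2$, as follows.

Extend $(a-o)/\sigma$ and $(b-o)/\tau$ to unit vectors $\hat a$ and $\hat b$, using one new private coordinate for each element. Put
$$\rho=\frac{\sigma^2+\tau^2-r-2}{2\sigma\tau},\qquad\xi=\frac{\Delta}{\sigma\tau},\qquad t=\sqrt{2\Delta}.$$

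1. *Stop.* If $(u-v)\big((\sigma+\tau)^2-2r\big)\le100\Delta^2$, output $(A_\sigma,B_\tau)$ and skip steps 2 and 3.
2. *Pivot.* Repeat $F$ times. Draw a uniform $b\in B_\tau$. Remove the set $A'$ of remaining $a\in A_\sigma$ with $\langle\hat a,\hat b\rangle\ge1/\Delta$. Call *Split*$\big(A',B_\tau,o+\frac{\sigma}{\Delta\tau}(b-o),u,v\big)$.
3. *Filter.* Repeat $F$ times. Draw a standard Gaussian vector $g$. Let $A'$ consist of the $a\in A_\sigma$ not removed in step 2 that have $\langle g,\hat a\rangle\ge t$. Let $B'=\{b\in B_\tau:\langle g,\hat b\rangle\ge\rho t\}$. Call *Split*$(A',B',o,u-\xi,v)$.

**Lemma 3.10.** *Let $0\le v\le u\le1$ and $0\le r\le4\Lambda$. Let $o$ be a $k$-mer with $\|a-o\|^2\le8\Lambda^{8/7}$ for all $a\in A$. For some $\Gamma=\exp(O(\Lambda^{6/7}\ln\Lambda))$, the pairs $(A',B')$ output by* Split *and its recursive calls satisfy*
$$E\sum|A'|\le\Gamma|A|,\qquad E\sum|B'|\le\Gamma|B|e^{(u-v)r},\qquad E\sum\Phi_v(A',B')\le\Gamma\,\Phi_u(A,B).$$
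*Each target pair lies in some $A'\times B'$ with probability at least $1/\Gamma$. The expected time is at most $k\Gamma\big(|A|+|B|e^{(u-v)r}\big)$.*

*Proof.* **Geometry.** For $a\in A_\sigma$ and $b\in B_\tau$, write $y=\|a-b\|^2$ and $\chi=\langle\hat a,\hat b\rangle$. The private coordinates add at most $2$ to the squared distance, so $y\le\sigma^2+\tau^2-2\sigma\tau\chi\le y+2$. Hence the shells of a target pair are always processed. For processed shells,
$$y-r-2\le2\sigma\tau(\rho-\chi)\le y-r,\qquad0\le2\sigma\tau(1-\rho)\le r+2. \tag{4}$$
In particular $\rho\le1$, and target pairs have $\chi\ge\rho$.

Suppose step 1 does not stop. Then $u>v$ and $(\sigma+\tau)^2>2r+100\Delta^2/(u-v)$. Consequently $(\sigma-\tau)^2\le r+2<(\sigma+\tau)^2/2$. This has three consequences:

- $\sigma^2+\tau^2>r+2$, so $\rho>0$.
- $4\sigma\tau\ge50\Delta^2/(u-v)$, so $\xi\le u-v$.
- $2\sigma\ge(1-2^{-1/2})\,10\Delta$, so $\sigma^2\ge2\Delta^2$.

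**Depth.** In a pivot call with new center $o'$, each $a\in A'$ satisfies
$$\|a-o'\|^2\le\sigma^2-2\sigma^2/\Delta^2+\sigma^2/\Delta^2 .$$
Its new shell index is therefore at most $\sigma^2(1-\Delta^{-2})+1\le\sigma^2\big(1-1/(2\Delta^2)\big)$. Filter calls do not change shells. So each recursion path contains $O(\Delta^2\ln\Lambda)$ pivot calls.

It also follows that processed shells always have $\sigma^2,\tau^2=O(\Lambda^{8/7})$. Thus each call processes $\Lambda^{O(1)}$ pairs of shells, and $\xi=\Omega(\Lambda^{-6/7})$. So each path contains $O(\Lambda^{6/7})$ filter calls.

**One filter call.** We claim that each of the three quantities
$$|A|,\qquad|B|e^{(u-v)r},\qquad\Phi_u(A,B) \tag{5}$$
has expected value, in one filter call, at most $O(1/F)$ times its value for $(A_\sigma,B_\tau)$. The expectation is over the pivots and $g$.

An element $a$ passes the filter with probability at most $e^{-\Delta}$, which settles the first quantity. An element $b$ passes with probability at most $e^{-\rho^2\Delta}$. By (4) and $\xi\le1$,
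$$e^{-\xi r}\le e^2e^{-2(1-\rho)\Delta}. \tag{6}$$
Since $\rho^2+2(1-\rho)\ge1$, this settles the second.

For the third, apply Markov's inequality to $\exp(t\langle g,\hat a+x\hat b\rangle)$, where $x\ge0$. It gives
$$\Pr[a\text{ and }b\text{ both pass}]\le\exp\big(\Delta(x^2-1-2x(\rho-\chi))\big). \tag{7}$$
For $x=1$, (4) bounds the right side by $e^{2}e^{\xi(r-y)}$. Summing over pairs,
$$E\,Z_{u-\xi}(A',B')\le e^2Z_u(A_\sigma,B_\tau). \tag{8}$$

For $x=\rho$, (7) shows that a pair with $\chi<1/\Delta$ passes with probability at most $e^2e^{-(1+\rho^2)\Delta}$. The other pairs are controlled by the pivots. If $a$ has $\chi\ge1/\Delta$ with a fraction $f$ of $B_\tau$, then it survives step 2 with probability $(1-f)^F$, and $f(1-f)^F\le1/F$. It then passes the filter with probability at most $1/F$. These pairs thus contribute at most $|A_\sigma||B_\tau|e^{-2\Delta}$ to $E|A'||B'|$. Altogether,
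$$E|A'||B'|\le(e^2+1)e^{-(1+\rho^2)\Delta}|A_\sigma||B_\tau| .$$
Combining this with (6) and $1+\rho^2+2(1-\rho)\ge2$ gives
$$E\,\Pi_{u-\xi}(A',B')=O(F^{-2})\,\Pi_u(A_\sigma,B_\tau). \tag{9}$$
The claim for $\Phi$ follows from (8), (9) and Cauchy–Schwarz.

**Summing over the recursion.** Fix one quantity in (5). Its expected total over the filter calls made by a given call is at most $\Lambda^{O(1)}$ times its value in that call. Its total over the pivot calls is at most $F\Lambda^{O(1)}$ times that value, by monotonicity.

Group all calls by the sequence of call types leading to them. There are $2^{O(\Lambda^{6/7})}$ such sequences. For each one, the expected total is at most the initial value multiplied by
$$\Lambda^{O(\Lambda^{6/7})}F^{O(\Delta^2\ln\Lambda)}=\exp\big(O(\Lambda^{6/7}\ln\Lambda)\big).$$

In an output pair of shells, every $y$ is at most $(\sigma+\tau)^2$, so $(u-v)(y-2r)\le100\Delta^2$. Since $\Phi_u^2=|A||B|\big(e^{ur}+\sum e^{u(2r-y)}\big)$, we get $\Phi_v\le e^{50\Delta^2}\Phi_u$ for that pair. This proves the three inequalities.

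Every center is a linear combination of $O(\Delta^2\ln\Lambda)$ $k$-mers, and $g$ is needed only on the coordinates in use. A call therefore costs $kF\Lambda^{O(1)}(|A|+|B|)$, which gives the time bound.

**Success probability.** In each call containing it, a target pair is output, is handed to a pivot call, or faces $F$ independent filters. Write $\langle g,\hat b\rangle=\chi\langle g,\hat a\rangle+g'$, where $g'$ is symmetric and independent of $\langle g,\hat a\rangle$. As $\chi\ge\rho>0$, the pair passes one filter with probability at least $\frac12\Pr[\langle g,\hat a\rangle\ge t]=\Omega(1/(Ft))$. It passes some filter with probability $\Omega(1/t)$. It needs to do so only $O(\Lambda^{6/7})$ times. ∎

*Proof of Lemma 3.5.* Select each coordinate independently with probability $1-\exp(-\lambda\Lambda^{-1/7})$. Group the $k$-mers of $A$ and $B$ into cells by their symbols on the selected coordinates. Two $k$-mers share a cell with probability $\exp(-\Lambda^{-1/7}\|a-b\|^2)$, which is at least $\exp(-4\Lambda^{6/7})\ge n^{-4}$ for a target pair.

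In each cell pick a $k$-mer $o$, and discard the cell if some member has squared distance more than $8\Lambda^{8/7}$ from $o$. By a union bound, the probability of discarding any cell is at most $2n^{-6}$. So a target pair lies in a retained cell with probability at least $\frac12\exp(-4\Lambda^{6/7})$.

Let $(A_0,B_0)$ be a retained cell with both parts nonempty. Choose $v\in[0,1]$ such that
$$\max\{|A_0|e^{vr},\,|B_0|e^{(1-v)r}\}=\max\big\{|A_0|,\,|B_0|,\,\sqrt{|A_0||B_0|e^r}\big\}.$$
Take $v=0$ if $|A_0|\ge|B_0|e^r$ and $v=1$ if $|B_0|\ge|A_0|e^r$; otherwise make the two terms on the left equal.

Run *Split*$(A_0,B_0,o,1,v)$. On each output $(A',B')$, run *Split*$(B',A',o,v,0)$, with the two sides exchanged. Solve the final outputs by brute force. By two applications of Lemma 3.10, a target pair in the cell is listed with probability at least $\Gamma^{-2}$. The expected time is $O(k\Gamma^2)$ times
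$$|A_0|e^{vr}+|B_0|e^{(1-v)r}+\Phi_1(A_0,B_0)=O\Big(|A_0|+|B_0|+\sqrt{|A_0||B_0|e^r(1+Z)}\Big).$$
The cells are disjoint, so $\sum\sqrt{|A_0||B_0|}\le\sqrt{|A||B|}$. Repeating the whole experiment $O(\Lambda\Gamma^2\exp(4\Lambda^{6/7}))$ times reduces the miss probability to $n^{-4}$. ∎

## 4 Evaluation

Our evaluation is analytical, and we report no experiments. We compare running times, examine the estimator of [16], and ask whether the exponent $3/2$ can be lowered.

***Running times:*** The table suppresses factors polynomial in $k$ and $\log n$.

| Method | Time | Error |
|---|---|---|
| All pairs | $n^2$ | none |
| Kuksa et al. [19] | $2^kn$ | none |
| Alzamel et al. [4] | $n\,2^{O(m)}\binom{\log n+2m+1}{2m+1}$ | none |
| Uniform sampling of pairs | $n/\epsilon^2$ | $\epsilon(K+nI_{\max})$ |
| Algorithm 1, all parameters | $n^{3/2+\eta}/\epsilon^2$ | $\epsilon(K+I_{\max})$ |
| Algorithm 1, under (1) with fixed $c$ and $m=\omega(\log n)$ | $n^{1+o(1)}/\epsilon^2$ | $\epsilon(K+I_{\max})$ |

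***Error of the earlier estimator:*** For each $i\le\min\{2m,k\}$, the algorithm of [16] draws at most $B$ uniform sets of $i$ positions. For each set, it counts the pairs of $k$-mers that agree outside the set. Its output is a linear combination of these counts. The running time $O(k^2n\log n)$ treats $B$ as a constant. The error analysis takes the stopping threshold for the sample variance as a bound on the true variance of the rescaled estimate, and this step fails.

**Proposition 4.1.** *Let $\Sigma=\{0,1\}$, $k=4m$ and $n=k(2^m+1)$. Let $X=0^n$ and $Y=(1^{2m}0^{2m})^{2^m+1}$. Then $K\ge I_{\max}$, but the algorithm of [16] returns $0$ with probability at least $1-Bk(k+1)2^{-k}$.*

*Proof.* Each sequence has more than $k2^m$ $k$-mers. Every pair differs on one of the $k$ cyclic intervals of $2m$ positions. Since $I_{2m}=\binom{2m}{m}\ge4^m/(2m+1)$, we get $K\ge2^k\ge I_{\max}$. A count is nonzero only if $i=2m$ and the drawn set is one of those intervals. For each draw this has probability $k/\binom{k}{k/2}\le k(k+1)2^{-k}$. ∎

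Here $2^k=n^{4-o(1)}$. So that algorithm needs $B\ge n^{4-o(1)}$ to meet its stated guarantee, or even ours with $\epsilon<1/2$.

***Optimality of the exponent:*** The combinatorial clique hypothesis (see [1]) says that no combinatorial algorithm detects $\ell$-cliques in $N$-vertex graphs in time $O(N^{\ell-\eta})$, for fixed $\ell\ge3$ and $\eta>0$. The word "combinatorial" is informal, and excludes methods such as fast matrix multiplication. For triangles, the recent combinatorial algorithm of [14] still saves only a subpolynomial factor. The following reduction is unconditional.

**Theorem 4.2.** *Let $0<\eta\le1/2$ and $C\ge0$. Suppose that, for all parameters, $K$ can be estimated within $(K+I_{\max})/4$ with probability $2/3$ in time $O(n^{3/2-\eta}k^C)$. Then for every fixed integer $\ell\ge(C+2)/\eta$, one can detect $3\ell$-cliques with probability $2/3$ in time $O(N^{(3-\eta)\ell})$. The reduction uses only enumeration and one call to the estimator.*

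*Proof.* Put $k=N$, $m=N-\ell$, $n=3N^{2\ell+1}$ and $s=10n^3$. The alphabet includes the vertices $1,\dots,N$ and two fillers $\circ$ and $\bullet$. We form two kinds of blocks of length $N$.

- For each $2\ell$-clique, position $v$ holds $v$ if $v$ is outside the clique and adjacent to all of it. Otherwise it holds $\circ$.
- For each $\ell$-clique, position $v$ holds $v$ if $v$ is in the clique. Otherwise it holds $\bullet$.

Let $X$ contain each block of the first kind once. Let $Y$ contain each block of the second kind $N^\ell$ times. Follow every block by $k$ copies of its filler, and pad each sequence to length $n$ with its filler. Each $k$-mer meets at most one block. So a $k$-mer of $X$ and a $k$-mer of $Y$ can agree in $\ell$ positions only if the graph has a $3\ell$-clique. Note also that $s^{k-\ell}\le I_0\le N^\ell s^{k-\ell}$.

If there is a $3\ell$-clique, then at least $N^\ell$ pairs of blocks agree in $\ell$ positions. Each such pair has at least $s^{k-\ell}$ common neighbors. Thus $K\ge I_0$, and a successful estimate is at least $I_0/2$.

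Suppose there is none. A common neighbor of a pair agrees with each member on some set of $\ell$ positions, and these two sets must differ. Each pair therefore has at most $N^{2\ell}s^{k-\ell-1}\le nI_0/s$ common neighbors. Thus $K\le I_0/10$, and a successful estimate is at most $3I_0/8$.

The construction takes time $O(N^{2\ell+1})$, and the call takes time $O(N^{(2\ell+1)(3/2-\eta)+C})$. Both are $O(N^{(3-\eta)\ell})$. ∎

Algorithm 1 with Lemma 3.4 uses only sampling, sorting and comparison of strings. Under the hypothesis, its exponent is therefore optimal among combinatorial algorithms, and no such algorithm achieves the bounds stated in [16]. The hard instances have a large alphabet and $m$ close to $k$. The theorem does not rule out faster algebraic algorithms.

## 5 Conclusion

We gave an unbiased estimator of the mismatch kernel with error $\epsilon(K+I_{\max})$, replacing an earlier guarantee that we showed to be false. Its exponent in $n$ is arbitrarily close to $3/2$ for all parameters, which is conditionally optimal for combinatorial algorithms. For large $m$ satisfying (1), it is almost linear. Since exact counting is almost linear for $m=o(\log n)$, the remaining question under (1) is the true exponent when $m=\Theta(\log n)$. It also remains to reduce the subpolynomial factors, which are too large in our analysis to suggest a speedup at the sequence lengths used in [16].
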